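\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cW{{\mathcal W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stability for the Pauli problem]{Stability for the Pauli problem at generic $H^1$ wave functions on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Pauli problem asks to recover $f\in L_2(\R)$, up to a unimodular scalar, from $|f|$ and $|\hat f|$. We prove that for an open and dense set of $f\in H^1(0,1)$, extended by zero, the recovery is unique and is Lipschitz stable in the $L_2$ norm against every competitor in $L_2(\R)$. One derivative is the exact threshold: for $0\le s<1$, even local stability fails at the generic element of $H^s(0,1)$. If $f\in H^1(0,1)$ is nonzero at one of the endpoints, then local stability holds if and only if $|f(0)|\neq|f(1)|$ and a finite dimensional linear problem has only trivial solutions. The generic stability theorem and the characterization extend to smoother functions which vanish to a prescribed finite order at the endpoints. We also show that no third unitary measurement gives local stability at the generic element of $L_2(\R)$.
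\end{abstract}

\maketitle

\section{Introduction}

For $f\in L_2(\R)$ let $\hat f(\xi)=\int f(x)e^{-ix\xi}\,dx$. Norms on the frequency side are taken with respect to $d\xi/2\pi$, so that $\|\hat f\|=\|f\|$. For $f,g\in L_2(\R)$ put
$$
d(f,g)=\min_{|\lambda|=1}\|f-\lambda g\|,\qquad
\Delta(f,g)=\big\||f|-|g|\big\|+\big\||\hat f|-|\hat g|\big\|.
$$
We call $g$ a {\em partner} of $f$ if $\Delta(f,g)=0$, and we call $f$ {\em Pauli unique} if all its partners are multiples of $f$. The Pauli problem is {\em stable at $f$} if there is a constant $C$ such that
\begin{equation}\label{E:stable}
d(f,g)\le C\,\Delta(f,g)\qquad\textrm{for all }g\in L_2(\R).
\end{equation}
Following Alharbi, Alshabhi, Freeman and Ghoreishi \cite{AAFG}, it is {\em stable near $f$} if such an inequality holds for all $g$ in some $L_2$ neighborhood of $f$.

In quantum mechanics, $|f|^2$ and $|\hat f|^2$ are the position and momentum densities of the wave function $f$, and Pauli asked whether they determine it \cite{Pa}. In general they do not, and neither does any finite family of fractional Fourier intensities \cite{FH}. See \cite{CH,GKR,JR} for examples and history. Much less is known about stability. It holds if $f$ and $g$ are both confined to certain special subspaces \cite{CPT,FOPT}, and the question is otherwise described in \cite{FOPT} as essentially unexplored. We know of no published example of a nonzero $f$ which satisfies \eqref{E:stable}. The Gaussian is Pauli unique, but it is not such an example.

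Related problems suggest that points of stability should be fragile. Phase retrieval with a frame or a continuous frame is never uniformly stable in infinite dimensions \cite{AG,CCD}, and it is unstable near each vector in a dense set \cite[Theorem 5.2]{AAFG}. For the Gabor transform there is also a dense set of points of $L_2$ stability \cite{BDPRT}, but the unstable points remain dense after one imposes smoothness and decay \cite{APTW}. Our main theorem shows that the Pauli problem on an interval behaves differently. Functions on $(0,1)$ are always extended by zero to $\R$.

\begin{thm}\label{T:main}
Let $s\geq0$.
\begin{enumerate}
\item If $s\geq1$, there is an open and dense set $\cW\subseteq H^s(0,1)$ such that the Pauli problem is stable at every $f\in\cW$. The constant in \eqref{E:stable} is locally bounded on $\cW$.
\item If $s<1$, the set of $f\in H^s(0,1)$ near which the Pauli problem is stable is meager in $H^s(0,1)$.
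\end{enumerate}
\end{thm}

In (1), neither smoothness nor compact support is assumed of $g$, and both sides of \eqref{E:stable} are $L_2$ norms.

We can also say exactly when local stability holds. For an integer $m\geq0$, let $\cH_m$ be the Hilbert space of those $f\in H^{m+1}(0,1)$ whose derivatives of order less than $m$ vanish at $0$ and $1$. Thus $\cH_0=H^1(0,1)$, and $\cH_1=H^2\cap H^1_0$ is the domain of the Hamiltonian of a particle in a box. For $f\in\cH_m$ we write
$$
a=f^{(m)}(0+),\qquad b=(-1)^mf^{(m)}(1-).
$$
For any $f\in L_2(\R)$, let $\cN(f)$ be the real vector space of all $v\in L_2(\R)$ which vanish a.e.\ on $\{f=0\}$ and satisfy the linearized equations
\begin{equation}\label{E:lin}
\re(\bar fv)=0\quad\textrm{and}\quad\re(\overline{\hat f}\,\hat v)=0\quad\textrm{a.e.}
\end{equation}
It always contains $i\R f$.

\begin{thm}\label{T:local}
Let $f\in\cH_m$ with $(a,b)\neq(0,0)$. The Pauli problem is stable near $f$ if and only if $|a|\neq|b|$ and $\cN(f)=i\R f$.
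\end{thm}

This covers every $f\in C^\infty[0,1]$ which is not flat at both endpoints. When $|a|\ne|b|$, the space $\cN(f)$ lies in an explicit finite dimensional space (Lemma \ref{L:kernel}). For $m=1$, the condition $|a|\neq|b|$ says that the mean force of the walls on the particle is not zero.

Section \ref{S:lin} proves that the conditions in Theorem \ref{T:local} are necessary, and Section \ref{S:near} proves that they are sufficient. Sufficiency is the heart of the paper. It is not a consequence of the inverse function theorem, since the modulus is not Fr\'echet differentiable on $L_2$: a perturbation $h$ of tiny norm can have $|\hat h|$ comparable to $|\hat f|$ at high frequencies. Reflecting a distant complex zero of $\hat f$ can produce such a perturbation without changing $|\hat f|$ at all. We rule these out by testing the momentum density against even multipliers adapted to $h$. The linear term in the resulting identity lives near the endpoints, where the position density controls it.

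In Section \ref{S:generic} we pass from local to global stability. We show that, for every $m$, \eqref{E:stable} holds on an open subset of $\cH_m$ which has full measure for every nondegenerate Gaussian measure. In particular, the points of stability are dense in $L_2(\R)$.

Section \ref{S:rough} proves Theorem \ref{T:main}(2) and considers a third measurement. Liehr, Omer, Pineau and Taylor \cite{LOPT} recently proved Wright's conjecture that position, momentum and one further unitary measurement can determine every wave function. They also showed that three suitable measurements give uniform stability, while two never do. We prove that a uniformly stable triple cannot contain both position and momentum.

Our constants come from compactness and are not explicit. We do not treat higher dimensions, or functions which are flat at both endpoints.

\section{Linearization and stability}\label{S:lin}

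If $z,w\in\C$ and $e=\big||z+w|-|z|\big|$, then
\begin{equation}\label{E:point}
|w|\le2|z|+e,\qquad \big|2\re(\bar zw)+|w|^2\big|\le e\,(2|z|+|w|).
\end{equation}
These inequalities identify the weak limits of unstable directions.

\begin{lem}\label{L:weak}
Suppose that $f_n\to f$ in $L_2(\R)$, that $0<t_n=\|h_n\|\to0$, and that $\Delta(f_n,f_n+h_n)=o(t_n)$. If $h_n/t_n\to v$ weakly, then $v$ satisfies \eqref{E:lin}, and $v=0$ a.e.\ on any set where all the $f_n$ vanish.
\end{lem}

\begin{proof}
By \eqref{E:point} and Cauchy--Schwarz, $\re(\bar f_nh_n/t_n)\to0$ in $L_1$. This sequence also converges weakly in $L_1$ to $\re(\bar fv)$. The same argument applies to the Fourier transforms. Finally, the norm of $h_n$ on $\{f_n=0\}$ is at most $\Delta(f_n,f_n+h_n)$.
\end{proof}

In the other direction, let $\ell_z(w)=\re(\bar zw)/|z|$ for $z\ne0$, and let $\ell_0(w)=|w|$. By dominated convergence, $\Delta(f,f+tv)/t$ tends to $\|\ell_f(v)\|+\|\ell_{\hat f}(\hat v)\|$ as $t\downarrow0$. As in \cite[Lemma 4.1]{AAFG}, projecting onto $f^\perp$ gives $d(f,f+tv)\geq t\dist(v,\C f)$. Therefore stability near $f$ implies
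\begin{equation}\label{E:nec}
\dist(v,\C f)\le C\big(\|\ell_f(v)\|+\|\ell_{\hat f}(\hat v)\|\big)\qquad\textrm{for all }v\in L_2(\R).
\end{equation}
Since $\cN(f)\cap\C f=i\R f$, it also implies $\cN(f)=i\R f$. For example, let $f$ be real and nonzero a.e. Then $\hat v=i\beta\hat f$ defines an element of $\cN(f)$ for every bounded, real, even function $\beta$. So the Pauli problem is unstable near the Gaussian and near every Hermite function.

Now let $f\in\cH_m$. Throughout the paper we put $k=m+1$ and let $r\in L_2(0,1)$ be the $k$th derivative of $f$ on $(0,1)$. Laplace transforms are denoted by capital letters, so that $F(z)=\int f(x)e^{-zx}\,dx$ and $F(i\xi)=\hat f(\xi)$. Integration by parts gives
\begin{equation}\label{E:parts}
z^kF(z)=a+(-1)^kbe^{-z}+R(z).
\end{equation}
In particular $|\xi|^k|\hat f(\xi)|\le C\|f\|_{\cH_m}$. Taylor's formula gives
\begin{equation}\label{E:taylor}
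\big|m!\,x^{-m}f(x)-a\big|\le\sqrt x\,\|r\|_{L_2(0,x)}\qquad(0<x<1).
\end{equation}
The reflection $x\mapsto1-x$ preserves $d$, $\Delta$ and $\cH_m$, and it interchanges $a$ and $b$.

For $h\in L_2(0,1)$ define
$$
Th(x)=\bar a\,h(x)+b\,\overline{h(1-x)},\qquad \theta(\xi)=(i\sgn\xi)^k .
$$
Then $\widehat{Th}=\bar a\hat h+be^{-i\xi}\overline{\hat h}$. Using \eqref{E:parts} and $\bar\theta=(-1)^k\theta$, we get
\begin{equation}\label{E:T}
|\xi|^k\re(\overline{\hat f}\,\hat h)=\re(\theta\,\widehat{Th})+\re(\theta\,\overline{\hat r}\,\hat h).
\end{equation}
Here $\hat r$ is continuous and vanishes at infinity. Writing $I_j=[j,j+1]$, we also have for $h\in L_2(0,1)$ that $|\hat h|\le\|h\|$ and
\begin{equation}\label{E:PP}
\sum_{j\in\Z}\sup_{I_j}|\hat h|^2\le C\big(\|\hat h\|^2+\|\hat h'\|^2\big)\le 2C\|h\|^2 .
\end{equation}

\begin{prop}\label{P:equal}
If $f\in\cH_m$ and $|a|=|b|\neq0$, then the Pauli problem is not stable near $f$.
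\end{prop}

\begin{proof}
For small $\delta>0$ let $v_\delta=i\delta^{-1/2}(a1_{(0,\delta)}+b1_{(1-\delta,1)})$. These functions have norm $\sqrt2|a|$ and tend weakly to $0$ as $\delta\to0$, so $\dist(v_\delta,\C f)\to\sqrt2|a|$. By \eqref{E:taylor}, $f/|f|$ tends to $a/|a|$ at $0$ and to $b/|b|$ at $1$. Hence $\|\ell_f(v_\delta)\|\to0$.

As $|a|=|b|$, we have $Tv_\delta=0$. Thus \eqref{E:parts} and \eqref{E:T} give $|\ell_{\hat f}(\hat v_\delta)|\le\psi|\hat v_\delta|$ a.e., where
$$
\psi=\min\Big(1,\frac{|\hat r|}{|a+(-1)^kbe^{-i\xi}+\hat r|}\Big).
$$
The function $a+(-1)^kbe^{-i\xi}$ is periodic and has isolated zeros, so $\int_{I_j}\psi^2\to0$ as $|j|\to\infty$. Since $\hat v_\delta\to0$ uniformly, \eqref{E:PP} shows that $\|\psi\hat v_\delta\|\to0$. So \eqref{E:nec} fails.
\end{proof}

\section{Stable phase retrieval near $f\in\cH_m$}\label{S:near}

Lemma \ref{L:weak} says nothing about perturbations whose directions tend weakly to zero. Perturbations of this kind are responsible for the dense instability in \cite{AAFG}. The next proposition shows that they cause no instability when $|a|\ne|b|$. We let the base point vary so as to obtain locally uniform constants later.

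\begin{prop}\label{P:key}
Let $f\in\cH_m$ with $|a|\neq|b|$, and let $f_n\to f$ in $\cH_m$. There is no sequence $(h_n)$ in $L_2(\R)$ such that
$$
0<t_n=\|h_n\|\to0,\quad h_n/t_n\to0\textrm{ weakly},\quad \Delta(f_n,f_n+h_n)=o(t_n).
$$
\end{prop}

\begin{proof}
Suppose that there is one. The part of $h_n$ outside $[0,1]$ has norm $o(t_n)$, so we may assume that $h_n\in L_2(0,1)$. We write $h,t$ for $h_n,t_n$. The symbols $o$, $O$ and $\limsup$ refer to $n\to\infty$ with all other parameters fixed. The functions
$$
e_1=\big||f_n+h|-|f_n|\big|,\qquad e_2=\big||\hat f_n+\hat h|-|\hat f_n|\big|
$$
have norm $o(t)$.

The functions $\hat h/t$ are bounded by $1$ and tend to $0$ pointwise. As $\hat r$ vanishes at infinity, it follows that $\|\hat r\hat h\|=o(t)$. Also $|\xi|^k(\hat f_n-\hat f)\to0$ uniformly. Apply \eqref{E:point} to $\hat f_n$ and $\hat h$, multiply by $|\xi|^k$, and use \eqref{E:T}. This gives
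\begin{equation}\label{E:basic}
2\re(\theta\,\widehat{Th})+|\xi|^k|\hat h|^2=\rho\,\big(1+|\xi|^k|\hat h|\big),\qquad\|\rho\|=o(t).
\end{equation}

Let $\beta:\R\to[0,1]$ be an even function, which may depend on $n$, and define $K$ by $\hat K=(i\xi)^{-k}\beta$. Suppose that $\|K\|=O(t)$. Since $\beta$ is even, $K$ is real. Multiplying \eqref{E:basic} by $|\xi|^{-k}\beta$ and integrating, we obtain
\begin{equation}\label{E:test}
\int\beta|\hat h|^2\,\frac{d\xi}{2\pi}=-2\int_0^1K\,\re(Th)\,dx+o(t^2).
\end{equation}

Define $N=N_n\to\infty$ by $t=N^{-m-1/2}$. For $\kappa>0$ let $h^\kappa$ be the function whose Fourier transform is $\hat h1_{[-\kappa N,\kappa N]}$. By Cauchy--Schwarz,
\begin{equation}\label{E:sup}
\|h^\kappa\|_\infty\le\sqrt{\kappa N}\,t=\sqrt\kappa\,N^{-m}.
\end{equation}

\smallskip
{\em Step 1. After passing to a subsequence, $\|h-h^\kappa\|=o(t)$ for every $\kappa>0$.}

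First let $m=0$, so that $N=t^{-2}$. Put $M=\kappa N$ and $\beta=\xi^2/(M^2+\xi^2)$. Then $K=\frac12\sgn(x)e^{-M|x|}$, and $\|K\|=t/(2\sqrt\kappa)$. The integral term on the right of \eqref{E:test} equals
$$
-\int_0^1\Big(e^{-Mx}\re(\bar ah)+e^{-M(1-x)}\re(\bar bh)\Big)\,dx .
$$
The $f_n$ converge uniformly on $[0,1]$ to the continuous function $f$. So replacing both $a$ and $b$ by $f_n(x)$ changes this expression by $t\cdot o(M^{-1/2})=o(t^2)$. Let $w=e^{-Mx}+e^{-M(1-x)}$ on $[0,1]$. We have $w\le1+e^{-M}$, $\int w\le2/M$ and $\|w\|=O(t)$. Now \eqref{E:point}, applied to $f_n$ and $h$, gives
$$
\int\beta|\hat h|^2\,\frac{d\xi}{2\pi}=\frac12\int_0^1w|h|^2\,dx+o(t^2).
$$
Let $\mu(\kappa)=\limsup\|h-h^\kappa\|/t$, which increases to a limit $\mu\le1$ as $\kappa\downarrow0$. We have $\beta\geq4/5$ for $|\xi|\geq2M$. For any $\kappa'>0$, \eqref{E:sup} gives $\int w|h^{\kappa'}|^2\le2t^2\kappa'/\kappa$. Therefore
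$$
\tfrac45\,\mu(2\kappa)^2\le\tfrac12\Big(\mu+\sqrt{2\kappa'/\kappa}\Big)^2 .
$$
Letting $\kappa'\to0$ and then $\kappa\to0$ shows that $\mu=0$.

Now let $m\geq1$. Put $v_n(\eta)=N^k\hat h(N\eta)$ and $u_n(y)=N^m(Th)(y/N)$. Then $\|v_n\|=1$, $u_n\in L_2(0,\infty)$, and $|\hat u_n|\le(|a|+|b|)|v_n|$. The first inequality in \eqref{E:point} gives
\begin{equation}\label{E:tail}
|v_n|\le C|\eta|^{-k}+\tilde e_n,\qquad\|\tilde e_n\|\to0,
\end{equation}
and \eqref{E:basic} gives
\begin{equation}\label{E:scaled}
2\re(\theta\hat u_n)+|\eta|^k|v_n|^2\to0\quad\textrm{in }L_1\textrm{ on bounded intervals}.
\end{equation}
Pass to a subsequence along which $u_n\to u$ weakly, and let $\Phi(z)=z^kU(z)$ for $\re z>0$. By \eqref{E:tail} and \eqref{E:scaled}, the boundary function $\Phi(i\eta)=(i\eta)^k\hat u(\eta)$ is bounded and has nonpositive real part. Being a polynomial times a function in the Hardy space, $\Phi$ belongs to the Smirnov class. Hence it is bounded, and it is the Poisson integral of its boundary function \cite[Chapter II]{G}. For $p>0$ we get
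$$
\frac1\pi\int\frac{-\re\Phi(i\eta)}{p^2+\eta^2}\,d\eta=\frac{-\re\Phi(p)}{p}\le p^{k-3/2}\|u\|.
$$
As $p\downarrow0$, the left side increases and the right side tends to $0$, because $k\geq2$. Thus $\re(\theta\hat u)=0$ a.e. By \eqref{E:scaled}, $\int_{\kappa\le|\eta|\le L}|v_n|^2\to0$ whenever $0<\kappa<L$. By \eqref{E:tail}, $\limsup\int_{|\eta|>L}|v_n|^2\le CL^{1-2k}$. Letting $L\to\infty$ completes Step 1.

\smallskip
{\em Step 2. Let $\omega(x)=\|r\|_{L_2(0,x)}+\|r\|_{L_2(1-x,1)}$. Then on $(0,1)$,}
\begin{equation}\label{E:pos}
|\re Th(x)|\le\sqrt x\,\omega(x)\big(|h(x)|+|h(1-x)|\big)+e_3(x),\qquad\|e_3\|=o(t).
\end{equation}

For $0<\gamma<1$ let $X_\gamma=\{x\in(0,1):|h(x)|>\gamma x^m\}$, and take $\kappa\le\gamma^2/4$. By \eqref{E:sup}, $|h|\le2|h-h^\kappa|$ on $X_\gamma\cap(1/N,1)$, and $\|h^\kappa\|_{L_2(0,1/N)}\le\sqrt\kappa\,t$. Step 1 therefore gives $\limsup\|h\|_{L_2(X_\gamma)}/t\le\sqrt\kappa$. As $\kappa$ is arbitrarily small, $\|h\|_{L_2(X_\gamma)}=o(t)$.

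By \eqref{E:taylor}, the functions $\phi_n=m!\,x^{-m}f_n$ converge uniformly on $(0,1)$ to the bounded function $\phi=m!\,x^{-m}f$. On $X_\gamma$ we have $|\re(\bar\phi_nh)|\le C|h|$. Off $X_\gamma$, multiplying \eqref{E:point} by $m!\,x^{-m}$ gives $|\re(\bar\phi_nh)|\le C(\gamma|h|+e_1)$. Here $C$ does not depend on $\gamma$, so $\|\re(\bar\phi h)\|=o(t)$. By \eqref{E:taylor} again,
$$
|\re(\bar ah(x))|\le\sqrt x\,\omega(x)|h(x)|+|\re(\bar\phi h)(x)|.
$$
The same argument applies after reflection, and adding the two estimates proves \eqref{E:pos}.

\smallskip
{\em Step 3. For $0<\gamma<1$ let $Y_\gamma=\{\xi:|\xi|^k|\hat h(\xi)|>\gamma\}$. Then $\|\hat h\|_{L_2(Y_\gamma)}=o(t)$.}

Since $|\hat h|\le t$, every $\xi\in Y_\gamma$ satisfies $|\xi|>(\gamma/t)^{1/k}$, and this bound tends to infinity. Let $J$ be the set of $j$ for which $I_j$ meets $Y_\gamma$. For large $n$, \eqref{E:PP} gives $\sum_{j\in J}|j|^{-2k}\le C_\gamma t^2$. Fix $L\geq1$ and let
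$$
\beta(\xi)=\max\Big(0,\,1-\frac{\dist(\xi,Y_\gamma\cup-Y_\gamma)}{L}\Big),
$$
with $\beta=0$ if $Y_\gamma$ is empty. This function is even and $1/L$-Lipschitz, and it equals $1$ on $Y_\gamma$. For large $n$ we have $\int_{\{\beta>0\}}\xi^{-2k}\le C_\gamma Lt^2$, and $k/|\xi|\le1/L$ on $\{\beta>0\}$. Hence
$$
\|K\|\le C_\gamma L^{1/2}t,\qquad\|xK\|=\|\hat K'\|\le C_\gamma L^{-1/2}t,
$$
with constants independent of $L$. For $0<\delta<1$ it follows that
\begin{align*}
\int_0^1x\,\omega(x)^2K(x)^2\,dx&\le\omega(\delta)^2\|K\|\,\|xK\|+\frac{\omega(1)^2}{\delta}\|xK\|^2\\
&\le C_\gamma t^2\Big(\omega(\delta)^2+\frac1{\delta L}\Big).
\end{align*}
Inserting \eqref{E:pos} into \eqref{E:test} and using Cauchy--Schwarz, we get
$$
\limsup\,t^{-2}\|\hat h\|^2_{L_2(Y_\gamma)}\le C_\gamma\Big(\omega(\delta)^2+\frac1{\delta L}\Big)^{1/2}.
$$
Let $L\to\infty$ and then $\delta\to0$.

\smallskip
{\em Step 4. The contradiction.}

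On $Y_\gamma$ we have $|\widehat{Th}|\le(|a|+|b|)|\hat h|$. Off $Y_\gamma$, \eqref{E:basic} gives $2|\re(\theta\,\widehat{Th})|\le\gamma|\hat h|+2|\rho|$. As $\gamma$ is arbitrary, Step 3 shows that $\|\re(\theta\,\widehat{Th})\|=o(t)$.

On the other hand, every $u\in L_2(0,\infty)$ satisfies $\|\re\hat u\|=\|u\|/\sqrt2$, because $u(x)$ and $\overline{u(-x)}$ have disjoint supports. Since $\theta=\pm i^k$ at each nonzero point,
$$
\|\re(\theta\,\widehat{Th})\|=\|\re(i^k\widehat{Th})\|=\frac{\|Th\|}{\sqrt2}\geq\frac{\big||a|-|b|\big|}{\sqrt2}\,t .
$$
This contradicts $|a|\neq|b|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}]
Necessity follows from \eqref{E:nec} and Proposition \ref{P:equal}. Suppose that $|a|\ne|b|$ and $\cN(f)=i\R f$, but that there are $g_n\to f$ with $\Delta(f,g_n)<d(f,g_n)/n$. Multiply $g_n$ by a unimodular scalar so that $h_n=g_n-f$ has norm $t_n=d(f,g_n)$. Then $\langle h_n,f\rangle$ is real. Along a subsequence, $h_n/t_n$ has a weak limit $v$, and $v\in\cN(f)=i\R f$ by Lemma \ref{L:weak}. Since $\langle v,f\rangle$ is real, $v=0$. This contradicts Proposition \ref{P:key}.
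\end{proof}

\section{Stable phase retrieval at generic $f\in\cH_m$}\label{S:generic}

To pass from local to global stability we need uniqueness, and here the tools are classical. Compactly supported functions with the same Fourier modulus are related by reflecting complex zeros \cite{Ak,Wa}. The behavior of $f$ at the endpoints governs the location of the large zeros, which has long been used in uniqueness proofs; see \cite{KST}. Multiplication by a real exponential translates the zeros, as in \cite{Wk}. For finite sequences, generic uniqueness given additional moduli in the time domain is proved in \cite{BP}.

Let $f\in\cH_m$ with $|a|\neq|b|$. In the next two proofs we may assume that $|a|>|b|$, since reflection replaces $F(z)$ by $e^{-z}F(-z)$. Choose $c>0$ with $|b|e^c<|a|$. By the Riemann--Lebesgue lemma, $R(z)\to0$ as $|z|\to\infty$ in the half-plane $\re z\geq-c$. So \eqref{E:parts} gives
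\begin{equation}\label{E:size}
|F(z)|\asymp|z|^{-k}\qquad\textrm{for }\re z\geq-c\textrm{ and }|z|\textrm{ large}.
\end{equation}
In particular, only finitely many zeros of $F$ have $\re z\geq-c$. We write $F^*(z)=\overline{F(-\bar z)}$, which equals $\overline{F(z)}$ on the imaginary axis. Collections of zeros are counted with multiplicity.

\begin{lem}\label{L:kernel}
Let $f\in\cH_m$ with $|a|\ne|b|$, and let $v\in L_2(0,1)$ satisfy $\re(\overline{\hat f}\,\hat v)=0$. Then $Q=V/F$ is a rational function, $Q^*=-Q$, and $Q(z)=O(|z|^m)$ at infinity. Every pole of $Q$ is one of the finitely many common zeros of $F$ and $F^*$. In particular, such $v$ form a finite dimensional space.
\end{lem}

\begin{proof}
The entire function $VF^*+V^*F$ vanishes on the imaginary axis, so $Q=-Q^*$. This gives the statement about poles. Since $V$ is bounded for $\re z\geq0$, \eqref{E:size} shows that $Q(z)=O(|z|^k)$ for large $z$ in that half-plane. By symmetry the same holds in the left half-plane, so $Q$ is rational. Finally, $Q(i\xi)\hat f(\xi)\in L_2$ and \eqref{E:size} force $Q(z)=O(|z|^{k-1})$.
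\end{proof}

The next proposition rests on a quantitative form of the familiar fact that an inner factor delays the energy of a causal signal.

\begin{prop}\label{P:partners}
Let $f\in\cH_m$ with $|a|\neq|b|$, and let $g\in L_2(\R)$ be a partner of $f$. Then $G/F$ is rational. If $S$ is the collection of its poles, then $S$ is a finite collection of zeros of $F$, and for some $|\lambda|=1$,
\begin{equation}\label{E:flip}
G(z)=\lambda F(z)\prod_{w\in S}\frac{z+\bar w}{z-w},\qquad\sum_{w\in S}\re w=0 .
\end{equation}
Moreover, $f$ has only finitely many partners up to unimodular scalars.
\end{prop}

\begin{proof}
The function $g$ vanishes off $[0,1]$, so $G$ is entire and $GG^*=FF^*$. In the Hardy space of the right half-plane, $F$ and $G$ have the same outer factor $F_0$. Write $F=BF_0$ and $G=\Theta F_0$. As $F$ and $G$ are entire, each of the inner functions $B$ and $\Theta$ is a constant times a Blaschke product times $e^{-\tau z}$ for some $\tau\geq0$ \cite[Chapter II]{G}. By \eqref{E:size}, $B$ is a finite Blaschke product. Also $FF^*$ has only finitely many zeros with $|\re z|\le c$, so all but finitely many zeros of $\Theta$ have real part greater than $c$.

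For an inner function $A$ and $p>0$, let
$$
I(A,p)=p^{2k}\int\big(1-|A(p+i\xi)|^2\big)|F_0(p+i\xi)|^2\,d\xi .
$$
Since $\|e^{-px}g\|=\|e^{-px}f\|$, Plancherel's theorem gives $I(\Theta,p)=I(B,p)$. If $A$ divides $\Theta$, then $I(A,p)\le I(\Theta,p)$.

Let $p\to\infty$. Uniformly on the line $\re z=p$, we have $|F_0(z)|^2=(|a|^2+o(1))|z|^{-2k}$ by \eqref{E:parts}. Hence $I(e^{-\tau z},p)\to\infty$ if $\tau>0$. Next let $A$ be a finite Blaschke product, and let $\sigma(A)$ be the sum of the real parts of its zeros. From
$$
1-\Big|\frac{z-w}{z+\bar w}\Big|^2=\frac{4\re z\,\re w}{|z+\bar w|^2}
$$
we get $1-|A(z)|^2=(4\sigma(A)+o(1))\,p/|z|^2$ uniformly on the same line. Therefore
$$
I(A,p)\to4|a|^2\sigma(A)\int(1+\eta^2)^{-k-1}\,d\eta .
$$
It follows that $\Theta$ has no exponential factor, and that $\sigma(A)\le\sigma(B)$ for every finite Blaschke product $A$ dividing $\Theta$. So $\Theta$ is itself a finite Blaschke product, and then $\sigma(\Theta)=\sigma(B)$.

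Thus $G/F=\Theta/B$ is rational and unimodular on the imaginary axis. Its poles are zeros of $F$ because $G$ is entire. This gives the product formula in \eqref{E:flip}. Comparing the coefficients of $1/p$ in $|G(p)/F(p)|$ gives $\sum_{w\in S}\re w=\sigma(B)-\sigma(\Theta)=0$.

Only finitely many zeros of $F$ have $\re w\geq-c$. So the vanishing of the sum bounds both the cardinality of $S$ and the real parts of its members. If infinitely many collections occurred, we could choose a sequence of them of the form $S\cup S_n$, where $S$ is fixed and the $S_n$ are nonempty and escape to infinity. The factors belonging to $S_n$ are unimodular on the imaginary axis and tend to $1$ pointwise there. By dominated convergence, $S$ also defines a partner. Hence the real parts in $S$ sum to zero, and so do those in $S_n$. This is impossible, because for large $n$ the latter are all less than $-c$.
\end{proof}

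Consider the following two conditions on a nonzero $f\in\cH_m$.
\begin{itemize}
\item[(Z)] No nonempty finite collection of zeros of $F$ has real parts which sum to $0$.
\item[(P)] No nonconstant real polynomial $q$ of degree at most $m$ satisfies $\im\big(\bar f\,q(-i\partial_x)f\big)=0$ a.e.
\end{itemize}
Condition (P) is vacuous for $m=0$. It is automatic for $m=1$, where its failure would make $|f|^2$ constant on $[0,1]$.

Let $\cW_m$ be the set of $f\in\cH_m$ which have a neighborhood in $\cH_m$ on which \eqref{E:stable} holds with a single constant. It is open by definition. We will use the following compactness fact. If $|g_n|$ and $|\hat g_n|$ converge in $L_2$, then $(g_n)$ has a convergent subsequence, because it is bounded and has uniformly small tails in both variables \cite{Pe}.

\begin{thm}\label{T:generic}
If $f\in\cH_m$ satisfies $|a|\ne|b|$, {\rm(Z)} and {\rm(P)}, then $f\in\cW_m$. The set $\cW_m$ is dense in $\cH_m$, and it has full measure for every nondegenerate Gaussian measure on $\cH_m$.
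\end{thm}

\begin{proof}
Suppose that $f$ satisfies the three conditions and $f\notin\cW_m$. Then there are $f_n\to f$ in $\cH_m$ and $g_n\in L_2(\R)$ with $\Delta(f_n,g_n)<d(f_n,g_n)/n$. As $\Delta(f_n,g_n)\geq\|g_n\|-\|f_n\|$, the $g_n$ are bounded, and so $\Delta(f_n,g_n)\to0$. By compactness, a subsequence of $(g_n)$ converges to a partner of $f$. By (Z) and Proposition \ref{P:partners}, this partner is a unimodular multiple of $f$. So $t_n=d(f_n,g_n)\to0$ along the subsequence.

Normalize the phase of $g_n$ so that $h_n=g_n-f_n$ has norm $t_n$, and pass to a further subsequence along which $h_n/t_n\to v$ weakly. Then $\langle v,f\rangle$ is real. By Lemma \ref{L:weak}, $v$ lies in $L_2(0,1)$ and satisfies \eqref{E:lin}. Condition (Z), applied to single zeros and to pairs, shows that $F$ and $F^*$ have no common zero. By Lemma \ref{L:kernel}, $v=iq(-i\partial_x)f$ for a real polynomial $q$ of degree at most $m$. By (P) and \eqref{E:lin}, $q$ is constant. Hence $v=0$, which contradicts Proposition \ref{P:key}.

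Now regard $\cH_m$ as a real Hilbert space. We claim that the set where one of the three conditions fails is covered by countably many sets of the form $\{\Psi=0\}$, where $\Psi$ is a real analytic function on a ball and is not identically zero.

For the first condition take $\Psi=|a|^2-|b|^2$. For (P) with $m\ge1$, take the Gram determinant of the functions $\im(\bar f(-i\partial_x)^jf)$, $1\le j\le m$. To see that it is not identically zero, choose finitely many $\zeta_l\in\C$ such that a real polynomial of degree at most $m$ which is real at every $\zeta_l$ must be constant. Any $f\in\cH_m$ which equals $e^{i\zeta_lx}$ on some subinterval, for each $l$, satisfies (P).

For (Z), fix $f_1\neq0$ and a disc about $0$ whose boundary contains no zero of $F_1$. For $f$ in a small ball about $f_1$, the function $F$ has a fixed number of zeros $z_1,\dots,z_\nu$ in the disc. By the argument principle, their symmetric polynomials are holomorphic in $f$. The product
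$$
\prod_{S,S'}\Big(\sum_{j\in S}z_j+\sum_{j\in S'}\bar z_j\Big),
$$
taken over all pairs of nonempty subsets of $\{1,\dots,\nu\}$, is symmetric in the $z_j$ and separately in the $\bar z_j$. So its squared modulus $\Psi$ is real analytic in $f$. It vanishes whenever zeros in the disc violate (Z). Multiplying $f_1$ by $e^{\tau x}$ adds $\tau$ to every zero, so for small real $\tau$ the function $\Psi(e^{\tau x}f_1)$ is a nonzero polynomial in $\tau$. The disc may be taken arbitrarily large and $\cH_m$ is separable, so the claim follows.

Given a nondegenerate Gaussian measure, use coordinates in an eigenbasis of its covariance. At each zero of such a function $\Psi$, there are a multi-index $\alpha$ and an index $j$ with $\partial^\alpha\Psi=0$ and $\partial_j\partial^\alpha\Psi\ne0$. For fixed $\alpha$ and $j$, the set of such points meets every line in the $j$th direction in a countable set, so it is null by Fubini's theorem. Hence $\cW_m$ has full measure. It is dense because the measure has full support.
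\end{proof}

\begin{cor}\label{C:exp}
Let $m\in\{0,1\}$, and let $f\in\cH_m$ with $(a,b)\ne(0,0)$. Then $e^{\tau x}f\in\cW_m$ for all but countably many $\tau\in\R$.
\end{cor}

\begin{proof}
The endpoint coefficients of $e^{\tau x}f$ are $a$ and $e^\tau b$, which have the same modulus for at most one $\tau$. Each of the countably many nonempty finite collections of zeros of $F$ violates (Z), after translation by $\tau$, for exactly one $\tau$.
\end{proof}

For example, the zeros associated with $e^{\tau x}1_{[0,1]}$, $\tau\in\R$, are $\tau+2\pi ij$ with $j\neq0$. So the Pauli problem is stable at this function if $\tau\neq0$. If $\tau=0$, it is not even stable near it, by Proposition \ref{P:equal}.

\begin{proof}[Proof of Theorem \ref{T:main}(1)]
The set $\cW=\cW_0\cap H^s(0,1)$ is open in $H^s(0,1)$. The functions with $f(0)\neq0$ are dense in $H^s(0,1)$, and $e^{\tau x}f\to f$ in that space as $\tau\to0$. So $\cW$ is dense by Corollary \ref{C:exp}.
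\end{proof}

\begin{cor}\label{C:dense}
The functions at which the Pauli problem is stable are dense in $H^m(\R)$ for every integer $m\geq0$. The Pauli unique functions form a dense $G_\delta$ subset of $L_2(\R)$.
\end{cor}

\begin{proof}
Translations and unitary dilations preserve $d$ and $\Delta$. Also $C_c^\infty(0,1)\subseteq\cH_m$, and $\cH_m$ embeds continuously in $H^m(\R)$. So the first statement follows from Theorem \ref{T:generic}. By compactness, for each $j$ the set of $f$ having a partner $g$ with $d(f,g)\geq1/j$ is closed in $L_2(\R)$. This gives the second statement.
\end{proof}

\section{Instability near generic $f$ with less than one derivative}\label{S:rough}

In $H^1(0,1)$, the endpoint terms in \eqref{E:parts} dominate the remainder at high frequencies. With less regularity, a small wave packet can stand out above them, and its sign is then hard to detect. This is the mechanism behind \cite[Theorem 5.2]{AAFG} and the ripples of \cite{APTW}. Here we must also hide the sign from the position density.

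For a positive integer $j$, let $Z_j$ be the set of $f\in L_2(\R)$ such that $d(f,g)\le j\Delta(f,g)$ whenever $\|f-g\|<1/j$. Each $Z_j$ is closed in $L_2(\R)$, and the Pauli problem is stable near $f$ exactly when $f\in\bigcup_jZ_j$.

\begin{proof}[Proof of Theorem \ref{T:main}(2)]
It suffices to show that no nonzero $f\in C^\infty[0,1]$ is an interior point of $Z_j\cap H^s(0,1)$. Choose a real $\chi\in C_c^\infty(0,1)$ with $\chi f\neq0$, fix $s<\sigma<1$, and let
$$
h_n=i\,n^{-\sigma}\cos(nx)\,\chi f .
$$
Then $h_n\to0$ in $H^s(0,1)$, $\|h_n\|\asymp n^{-\sigma}$, and $h_n/\|h_n\|\to0$ weakly in $L_2$. Thus
$$
d(f+h_n,f-h_n)\geq2\dist\big(h_n,\C(f+h_n)\big)=(2-o(1))\|h_n\|.
$$
We have $|f+h_n|=|f-h_n|$ and $\big||\hat f+\hat h_n|-|\hat f-\hat h_n|\big|\le2\min(|\hat f|,|\hat h_n|)$. Use $|\hat f(\xi)|\le C/|\xi|$ within distance $L$ of $\pm n$, and use $|\hat h_n|$ elsewhere. For $n>2L$ this gives
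$$
\Delta(f+h_n,f-h_n)\le\frac{C\sqrt L}{n}+2n^{-\sigma}\|\widehat{\chi f}\|_{L_2(|\xi|>L)} .
$$
As $\sigma<1$ and $L$ is arbitrary, the left side is $o(\|h_n\|)$. Hence $f+h_n\notin Z_j$ for large $n$.
\end{proof}

By \cite{LOPT}, one additional unitary measurement can make every wave function unique. Our last theorem shows that it cannot make the generic wave function stable.

\begin{thm}\label{T:third}
Let $U$ be a unitary operator from $L_2(\R)$ onto some space $L_2(\Omega)$, and let $\Delta_U(f,g)=\Delta(f,g)+\big\||Uf|-|Ug|\big\|$. The set of $f$ for which an inequality $d(f,g)\le C\Delta_U(f,g)$ holds for all $g$ in a neighborhood of $f$ is meager in $L_2(\R)$. In particular, no such inequality holds for all $f$ and $g$.
\end{thm}

\begin{proof}
Define the closed sets $Z_j$ as above, with $\Delta_U$ in place of $\Delta$. Suppose that some $Z_j$ has an interior point $u\neq0$. Fix $0<t<\min(\|u\|,1/(2j))$ so small that $u+tv\in Z_j$ for every unit vector $v$. If also $v\perp u$, then $d(u+tv,u-tv)=2t$, and so
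\begin{equation}\label{E:lower}
\Delta_U(u+tv,u-tv)\geq2t/j .
\end{equation}
Choose $L$ so that the norms of $u$ and $\hat u$ outside $[-L,L]$ sum to at most $t/(2j)$. Let $\sgn z=z/|z|$, with $\sgn0=1$. Consider the closed real subspaces
\begin{align*}
E_1&=\{y:\ y/\sgn u\textrm{ is real and vanishes off }[-L,L]\},\\
E_2&=\{y:\ \hat y/\sgn\hat u\textrm{ is real and vanishes off }[-L,L]\},\\
E_3&=\{y:\ Uy/\sgn(Uu)\textrm{ is real}\},
\end{align*}
and $E_0=\C u$. Let $\pi_l$ be the orthogonal projection onto $E_l$ for the inner product $\re\langle\cdot,\cdot\rangle$. For $z,w\in\C$ we have
$$
\big||z+w|-|z-w|\big|\le2\min\big(|z|,|\re(w/\sgn z)|\big).
$$
Together with \eqref{E:lower}, this gives $\sum_{l=1}^3\|\pi_lv\|\geq1/(2j)$ for all unit vectors $v\perp u$. It follows that $\sum_{l=0}^3\|\pi_lv\|^2\geq c\|v\|^2$ for some $c>0$ and all $v$. Hence the real linear operator $A=\sum_{l=0}^3\pi_l$ is invertible.

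Let $w$ be a unit vector and put $w_n(x)=e^{inx}w(x-n)$. Write $w_n=\sum_ly_l$ and $iw_n=\sum_ly_l'$, where $y_l=\pi_lA^{-1}w_n$ and $y_l'=\pi_lA^{-1}(iw_n)$. All of these vectors are bounded and tend weakly to $0$ as $n\to\infty$. In particular $y_0,y_0'\to0$ in norm.

The norms of $w_n$ and $\hat w_n$ on $[-L,L]$ tend to $0$, so the inner products of $w_n$ with $y_1,y_1',y_2,y_2'$ tend to $0$. The product of the position and frequency cutoffs to $[-L,L]$ is compact, so $\langle y_1,y_2'\rangle\to0$ and $\langle y_2,y_1'\rangle\to0$. Finally, $\langle y_l,y_l'\rangle$ is real for $l=1,2,3$. Therefore
\begin{align*}
0=\im\langle y_3,y_3'\rangle&=\im\big\langle w_n-y_0-y_1-y_2,\ iw_n-y_0'-y_1'-y_2'\big\rangle\\
&=\im\langle w_n,iw_n\rangle+o(1).
\end{align*}
This is impossible, as $|\im\langle w_n,iw_n\rangle|=1$. So every $Z_j$ is nowhere dense.
\end{proof}

\begin{thebibliography}{BDPRT}

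\bibitem[AAFG]{AAFG} W. Alharbi, S. Alshabhi, D. Freeman and D. Ghoreishi, {\em Locality and stability for phase retrieval}, arXiv:2210.03886.

\bibitem[AG]{AG} R. Alaifari and P. Grohs, {\em Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. 49 (2017).

\bibitem[Ak]{Ak} E. J. Akutowicz, {\em On the determination of the phase of a Fourier integral, I}, Trans. Amer. Math. Soc. 83 (1956).

\bibitem[APTW]{APTW} R. Alaifari, B. Pineau, M. A. Taylor and M. Wellershoff, {\em Cheeger's constant for the Gabor transform and ripples}, arXiv:2512.18058.

\bibitem[BDPRT]{BDPRT} S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos and M. A. Taylor, {\em $L^2$-stability for STFT phase retrieval}, arXiv:2605.20527.

\bibitem[BP]{BP} R. Beinert and G. Plonka, {\em Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain}, Appl. Comput. Harmon. Anal. 45 (2018).

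\bibitem[CCD]{CCD} J. Cahill, P. G. Casazza and I. Daubechies, {\em Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016).

\bibitem[CH]{CH} J. V. Corbett and C. A. Hurst, {\em Are wave functions uniquely determined by their position and momentum distributions?}, J. Austral. Math. Soc. Ser. B 20 (1977/78).

\bibitem[CPT]{CPT} M. Christ, B. Pineau and M. A. Taylor, {\em Examples of H\"older-stable phase retrieval}, arXiv:2205.00187.

\bibitem[FH]{FH} X. Fang and S. Hou, {\em The Pauli problem for finitely many quadratures}, arXiv:2612.01046.

\bibitem[FOPT]{FOPT} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, {\em Stable phase retrieval in function spaces}, arXiv:2210.05114.

\bibitem[G]{G} J. B. Garnett, {\em Bounded Analytic Functions}, Academic Press, 1981.

\bibitem[GKR]{GKR} P. Grohs, S. Koppensteiner and M. Rathmair, {\em Phase retrieval: uniqueness and stability}, SIAM Rev. 62 (2020).

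\bibitem[JR]{JR} P. Jaming and M. Rathmair, {\em Uniqueness of phase retrieval from three measurements}, arXiv:2205.08753.

\bibitem[KST]{KST} M. V. Klibanov, P. E. Sacks and A. V. Tikhonravov, {\em The phase retrieval problem}, Inverse Problems 11 (1995).

\bibitem[LOPT]{LOPT} L. Liehr, D. Omer, B. Pineau and M. A. Taylor, {\em Informational completeness for pure quantum states: minimality and stability}, arXiv:2612.01251.

\bibitem[Pa]{Pa} W. Pauli, {\em Die allgemeinen Prinzipien der Wellenmechanik}, Handbuch der Physik, vol. 24, Springer, 1933.

\bibitem[Pe]{Pe} R. L. Pego, {\em Compactness in $L^2$ and the Fourier transform}, Proc. Amer. Math. Soc. 95 (1985).

\bibitem[Wa]{Wa} A. Walther, {\em The question of phase retrieval in optics}, Optica Acta 10 (1963).

\bibitem[Wk]{Wk} J. G. Walker, {\em The phase retrieval problem: a solution based on zero location by exponential apodization}, Optica Acta 28 (1981).

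\end{thebibliography}

\end{document}
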